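# Uniform control time for viscoelastic bodies with fast relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract:** The sharp time $T_0$ for the boundary control of a viscoelastic body does not depend on its smooth memory kernel. We ask how much time is needed if the controls must stay bounded while the relaxation times tend to zero. We treat the scalar model with a relaxation modulus given by a positive Prony series, which decreases from $1$ to $c^2\ge 1/2$. We find a material constant $\Theta$ such that the cost of null control stays bounded for $T>\Theta T_0$ and grows exponentially for $T<\Theta T_*$, where $T_*$ is twice the largest travel time from the controlled boundary.

For a homogeneous string, or a homogeneous ball controlled on its whole boundary, $T_*=T_0$ and the threshold is sharp. It is strictly larger than the control time $T_0/c$ of the limit elastic body. For the standard linear solid, $\Theta$ is the derivative of a conformal welding, and $2/c-1\le\Theta\le 1/c^2$.

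## 1 Introduction

Let $Lw=\nabla\cdot(a(x)\nabla w)+q(x)w$ in a bounded region $\Omega$. The system we study is
$$
w_{tt}=Lw+\int_0^t\frac1\varepsilon M\Big(\frac{t-s}{\varepsilon}\Big)Lw(s)\,ds,\qquad w=f\ \text{ on }\Gamma,\quad w=0\ \text{ on }\partial\Omega\setminus\Gamma. \tag{1.1}
$$
The initial data $(w_0,w_1)$ belong to $L^2(\Omega)\times H^{-1}(\Omega)$, and the control $f\in L^2(0,T;L^2(\Gamma))$ is real. The kernel is a Prony series,
$$
M(t)=-\sum_{j=1}^N m_jr_je^{-r_jt},\qquad m_j>0,\quad 0<r_1<\dots<r_N. \tag{1.2}
$$
We put $m=\sum m_j$ and $c=\sqrt{1-m}$. The case $N=1$ is the standard linear solid. The relaxation times are $\varepsilon/r_j$, so $\varepsilon$ is small when the material relaxes long before a wave has crossed the body.

Let $T_0\le\infty$ be the sharp control time of the elastic equation $w_{tt}=Lw$, that is, the infimum of the times at which every target in $L^2(\Omega)\times H^{-1}(\Omega)$ can be hit. Pandolfi [11] proved, in dimension $d\le3$, that $T_0$ is also the sharp control time of (1.1), whatever the value of $\varepsilon$. But as $\varepsilon\to0$, Eq. (1.1) formally becomes $w_{tt}=c^2Lw$, whose sharp control time is $T_0/c$. This suggests a question: *which time is needed in order to control (1.1) at a cost which stays bounded as $\varepsilon\to0$?* Already for a string, the answer is neither $T_0$ nor $T_0/c$.

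To state the answer we introduce the complex modulus and the wave number,
$$
k(s)=1+\hat M(s)=c^2+\sum_j\frac{m_js}{s+r_j},\qquad \sigma(s)=\frac{s}{\sqrt{k(s)}}.
$$
The curve $\mathcal C=\sigma(i\mathbb R)$ passes through $0$ and divides the plane into two regions (see Section 2). Let $\Psi$ be the conformal map from the region on its left onto the left half plane, with $\Psi(0)=0$ and $\Psi(\zeta)\sim\zeta$ at infinity. The restriction of $\Psi\circ\sigma$ to $i\mathbb R$ is the conformal welding of $\mathcal C$. We define
$$
\theta=(\Psi\circ\sigma)'(0),\qquad b=-\tfrac12M(0),\qquad \Theta=\max\{\theta,\ b/\alpha\},
$$
where $-\alpha<0$ is the largest zero of $k$. These numbers depend only on the material.

Let $\operatorname{dist}(x,\Gamma)$ be the travel time inside $\overline\Omega$ at speed $\sqrt{a(x)}$, and put
$$T_*=2\sup_{x\in\Omega}\operatorname{dist}(x,\Gamma).$$
Finally, let $J_\varepsilon(T)\le\infty$ be the least constant such that every initial condition can be steered to $w(T)=w_t(T)=0$ with $\|f\|\le J_\varepsilon(T)\|(w_0,w_1)\|$. As in [11], the target must be hit at time $T$, but the body need not remain there.

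**Theorem 1.** *We assume:*

- *$\Omega\subset\mathbb R^d$, $d\ge1$, is bounded and connected with $C^2$ boundary, and $\Gamma\subseteq\partial\Omega$ is nonempty and relatively open;*
- *$a\in C^1(\overline\Omega)$ and $q\in C(\overline\Omega)$, with $a>0$ and $q\le0$ on $\overline\Omega$;*
- *$M$ has the form (1.2), with $0<m\le1/2$.*

*If $T>\Theta T_0$, then $J_\varepsilon(T)$ stays bounded as $\varepsilon\to0$. If $T<\Theta T_*$, there is $\delta>0$ such that $J_\varepsilon(T)\ge e^{\delta/\varepsilon}$ for all small $\varepsilon$.*

The term $b/\alpha$ is due to data of very high frequency. The term $\theta$ is seen even by a single fixed mode. We call a state *modal* if both its components are finite combinations of Dirichlet eigenfunctions of $L$.

**Theorem 2.** *Under the assumptions of Theorem 1, fix a nonzero real modal target. The least norm of a control which steers (1.1) from rest to this target at time $T$ stays bounded as $\varepsilon\to0$ if $T>\theta T_0$. If $T<\theta T_*$, it is at least $e^{\delta/\varepsilon}$, for some $\delta>0$ and all small $\varepsilon$.*

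**Theorem 3.** *For the kernels in Theorem 1 we have $\ 2/c-1\le\theta\le1/c^2$.*

Take $a=1$ and $q=0$. For a string of length $\ell$ controlled at one end, and for a ball of radius $\ell$ controlled on the whole boundary, $T_0=T_*=2\ell$ (see [7]). *For these bodies the sharp time of uniform null controllability is exactly $2\ell\Theta$.* We note two cases.

- For the standard linear solid, $b/\alpha=m/(2c^2)\le1/2$, so $\Theta=\theta$. If $m=1/2$, the limit body needs about $1.41\,T_0$, while the uniform time lies between $1.82\,T_0$ and $2T_0$. If $m$ is small, then $1/c=1+m/2+O(m^2)$ while $\theta=1+m+O(m^2)$.
- With two widely separated relaxation times, $b/\alpha$ is as large as we wish. So an arbitrarily small relaxation $m$ can produce an arbitrarily long uniform time.

When $T_*<T_0$, the theorems only give two bounds for the threshold. We make no claim at the threshold itself, or for $m>1/2$.

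**Notations.** The letters $C$ and $\delta$ denote positive constants, independent of $\varepsilon$, which may change from line to line. We write $u\asymp v$ if $u/v$ lies between two such constants. A hat denotes the Laplace transform, $x^+=\max\{x,0\}$, and $\bar\partial=\partial/\partial\bar\zeta$.

When $F$ is $\sigma$, $\Psi$, or one of the functions $p,P,\Delta$ of Section 2, we put $F_\varepsilon(\zeta)=F(\varepsilon\zeta)/\varepsilon$. For a set $S\subset\mathbb C$ we put $S_\varepsilon=S/\varepsilon$. The bilinear pairing of $L^2(\Gamma)$ is $\langle\cdot,\cdot\rangle$, and $\gamma_a\phi=a\,\partial\phi/\partial\nu$ on $\Gamma$.

### 1.1 References and known results

The closest results on (1.1) are those of Pandolfi [11, 12], where controllability is inherited from the elastic equation and where the earlier literature is discussed. These perturbation arguments concern a fixed kernel and do not estimate the cost as the kernel varies. We keep the moment formulation of [11], but we do not use its controllability theorem.

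Uniform controllability in singular limits was studied by López, Zhang and Zuazua [9] for damped waves converging to the heat equation. Bugariu and Micu [2] treated a string with vanishing viscosity, in a sufficiently large time.

Coron and Guerrero [3] discovered, for a transport–diffusion equation, that the uniform time can exceed the control time of the limit equation; see also Lissy [8]. Koike and Laheurte [6] recently found the sharp times for that problem. In their work the Blaschke products of the spectrum converge to a pure delay. The excess $\theta-1/c$ is an effect of the same kind.

In our problem each mode has $N+2$ exponents but gives only two moment conditions, so we do not have a moment problem for a sequence of exponentials. We know of no earlier result on the uniform control time of (1.1).

Several tools are borrowed:

- the transfer of controls from the wave equation, by multiplication with an entire function, goes back to Russell [13];
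- the wave number is treated as a complete Bernstein function by Seredyńska and Hanyga [14];
- the use of cutoffs corrected by a $\bar\partial$ equation of small norm comes from steepest descent methods, see McLaughlin and Miller [10].

### 1.2 Preliminary information

Let $A$ be the operator $L$ with domain $H^2(\Omega)\cap H^1_0(\Omega)$. It has a real orthonormal basis of eigenfunctions $\phi_n$, with $A\phi_n=-\lambda_n^2\phi_n$, $\lambda_n>0$ and $\lambda_n\asymp n^{1/d}$. A subscript $n$ denotes the coefficient of $\phi_n$. The squared norm of a state $(\xi,\eta)$ is $\sum(\xi_n^2+\eta_n^2/\lambda_n^2)$.

Eq. (1.1) is well posed in this space (see [11, 12]). Define $y_\varepsilon(t,\lambda)$ and $h(t,\zeta)$ by their rational Laplace transforms
$$
\hat y_\varepsilon=\frac1{s^2+\lambda^2k(\varepsilon s)},\qquad \hat h=\frac1{\sigma_\varepsilon(s)^2-\zeta^2}.
$$
The *moment functions* of $f$ are the even entire functions, with values in $L^2(\Gamma)$,
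$$
\Lambda_1(\zeta)=\int_0^Th(t,\zeta)f(T-t)\,dt,\qquad \Lambda_2(\zeta)=\int_0^Th'(t,\zeta)f(T-t)\,dt.
$$
Projection of (1.1) on $\phi_n$ gives
$$
\begin{aligned}
w_n(T)&=y_\varepsilon'(T,\lambda_n)w_{0,n}+y_\varepsilon(T,\lambda_n)w_{1,n}-\langle\Lambda_1(i\lambda_n),\gamma_a\phi_n\rangle,\\
w_n'(T)&=y_\varepsilon''(T,\lambda_n)w_{0,n}+y_\varepsilon'(T,\lambda_n)w_{1,n}-\langle\Lambda_2(i\lambda_n),\gamma_a\phi_n\rangle.
\end{aligned}\tag{1.3}
$$
The coefficients are real. So we may construct complex controls and then take their real parts.

For $g\in L^2(-\tau,\tau;L^2(\Gamma))$ we put $\check g(\zeta)=\int_{-\tau}^\tau g(t)e^{\zeta t}dt$. By the open mapping theorem, elastic controllability takes the following form. If $2\tau>T_0$ and $\{z_n^\pm/\lambda_n\}\in l^2$, there is $g$ such that
$$
\langle\check g(\pm i\lambda_n),\gamma_a\phi_n\rangle=z_n^\pm,\qquad \|g\|^2\le C\sum_n\big(|z_n^+|^2+|z_n^-|^2\big)/\lambda_n^2. \tag{1.4}
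$$

We also use the finite speed of propagation for $w_{tt}=Aw$, and the fact that an eigenfunction of $A$ cannot vanish on a nonempty open set [5, Sect. 17.2].

## 2 The wave number and its conformal welding

We recall a special case of Nevanlinna's theorem. Let $F$ map the upper half plane holomorphically into itself. Suppose that $F(s)-s$ extends holomorphically to $0$ and to $\infty$, is real on the real axis near these points, and vanishes at $0$. Then
$$
F(s)=s+\int\frac{s}{r(r-s)}\,d\nu(r), \tag{2.1}
$$
where $\nu$ is a finite positive measure with compact support in $\mathbb R\setminus\{0\}$. It is the boundary value of $\pi^{-1}\operatorname{Im}F$.

The zeros $-\alpha_j$ of $k$ satisfy $0<\alpha=\alpha_1<r_1<\dots<\alpha_N<r_N$. With the principal square root, $\sigma$ is holomorphic off $[-r_N,-\alpha]$, and
$$\sigma(s)=s/c+O(s^2)\ \text{ at }0,\qquad \sigma(s)=s+b+O(1/s)\ \text{ at }\infty.$$
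If $\operatorname{Im}s>0$, then $0<\arg k(s)<\arg s$, so that
$$
\tfrac12\arg s<\arg\sigma(s)<\arg s. \tag{2.2}
$$
Thus (2.1) applies to $\sigma$, with a measure on the negative axis. It shows that $x(\omega)=\operatorname{Re}\sigma(i\omega)$ increases from $0$ to $b$ for $\omega\ge0$.

The assumption $m\le1/2$ enters through the next lemma, which is proved in the Appendix.

**Lemma 4.** *Let $\Sigma=\{s\ne0:|\arg s|<2\pi/3\}$.*

1. *$\sigma$ is injective on $\Sigma$, where $|k|\asymp1$ and $|\sigma'|\asymp1$. Its image contains $\{\zeta\neq0:|\arg\zeta|<1.78\}$.*
2. *For $\omega>0$, $|\sigma(i\omega)|$ is strictly increasing and $\pi/2-0.17<\arg\sigma(i\omega)<\pi/2$.*
3. *If $2\pi/3\le\arg s<\pi$, then $\pi/2<\arg\sigma(s)<\pi$.*

It follows that $\sigma$ is injective near the circle $i\mathbb R\cup\{\infty\}$, and that $\mathcal C\cup\{\infty\}$ is an analytic Jordan curve on the Riemann sphere. One of its sides is $D=\sigma(\{\operatorname{Re}s>0\})$. This region lies in the right half plane and contains the sector $|\arg\zeta|\le\pi/2-0.17$. The other side, $E$, contains every $\zeta\ne0$ with $\operatorname{Re}\zeta\le0$.

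Let $p$ be the inverse of $\sigma|_\Sigma$ on the sector $|\arg\zeta|<1.78$. Since $|\sigma(s)|\asymp|s|$ on $\Sigma$, it agrees with the local inverses of $\sigma$ at $0$ and at $\infty$. Since $1.78>\pi/2+0.17$, it therefore extends holomorphically to the complement of a compact set $K_0\subset-D$. There we have
$$\sigma(p(\zeta))=\zeta,\qquad p'(0)=c,\qquad p(\zeta)=\zeta-b+O(1/\zeta)\ \text{ at }\infty.$$
The first identity forces $\operatorname{Re}p<0$ on $E\setminus K_0$.

We remove the singularities of $p$ with a cutoff. Choose a smooth $\chi_0$, with $0\le\chi_0\le1$, equal to $1$ near $K_0$ and with compact support $K\subset-D$. Put
$$
P=(1-\chi_0)p-\chi_0,\qquad \Delta(\zeta)=P(\zeta)-P(-\zeta).
$$

**Lemma 5.** *$P$ is smooth and globally Lipschitz, and $P(\sigma(s))=s$ for $\operatorname{Re}s\ge0$. Its real part is positive on $D$, zero on $\mathcal C$ and negative on $E$. Moreover $|\Delta(\zeta)|\asymp|\zeta|$.*

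**Proof.** Only the last statement needs an argument. It holds near $0$ and near $\infty$, so we must show that $\Delta(\zeta)\ne0$ for $\zeta\neq0$. If $\zeta$ or $-\zeta$ is in $D$, the real parts of $P(\pm\zeta)$ have opposite signs. Otherwise $P=p$ at both points, and $p$ is injective. ∎

The map $\Psi$ from $E$ onto the left half plane extends conformally across the analytic curve $\mathcal C\cup\{\infty\}$. By symmetry it commutes with conjugation and sends the upper half of $E$ onto the second quadrant. We have $\Psi'(0)=c\theta>0$ and $|\Psi(\zeta)|\asymp|\zeta|$ on $\overline E$.

The function $\zeta-\Psi(\zeta)$ is holomorphic at $\infty$, and its real part at $\sigma(i\omega)$ is $x(\omega)$. So the maximum principle gives
$$
0\le\operatorname{Re}\zeta-\operatorname{Re}\Psi(\zeta)\le b\ \text{ on }\overline E,\qquad \lim_{\zeta\to\infty}\big(\operatorname{Re}\zeta-\operatorname{Re}\Psi(\zeta)\big)=b. \tag{2.3}
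$$

The next lemma shows that the derivative of the welding is largest at zero frequency. This is why our upper and lower bounds contain the same constant.

**Lemma 6.** *Let $G=\Psi\circ\sigma$. There is a finite positive measure $\nu$, compactly supported in $(0,\infty)$, such that*
$$
G(s)=s+\int\frac{2s}{r^2-s^2}\,d\nu(r) \tag{2.4}
$$
*in the second quadrant and near $i\mathbb R\cup\{\infty\}$. Consequently:*

1. *$G'(i\omega)\le\theta$ for real $\omega$.*
2. *$\theta\operatorname{Re}p(i\mu)\le\operatorname{Re}\Psi(i\mu)$ for $\mu>0$.*
3. *If $T>2\tau\theta>0$, there is a neighborhood $V$ of $\mathcal C\cup\{\infty\}$, at whose finite points $p$ and $\Psi$ are holomorphic, such that $\operatorname{Re}(Tp-2\tau\Psi)$ is positive on $V\cap D$ and negative on $V\cap E$.*

**Proof.** By (2.2) and statements 1 and 3 of Lemma 4, $\sigma$ maps the second quadrant into the upper half of $E$. So $G$ maps this quadrant into itself. It is imaginary on the imaginary axis, and the reflection $G(-\bar s)=-\overline{G(s)}$ extends it to a map of the upper half plane into itself. We apply (2.1). The measure is even because of the reflection, and this gives (2.4).

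From (2.4) we get $\operatorname{Re}G(s)=H(s)\operatorname{Re}s$, where
$$
H(s)=1+\int\frac{2(r^2-|s|^2)}{|r^2-s^2|^2}\,d\nu(r).
$$
If $\operatorname{Re}s^2\le0$, then $|r^2-s^2|\ge r^2$, so $H(s)\le H(0)=\theta$.

Statement 1 follows since $G'(i\omega)=H(i\omega)$. For statement 2 we take $s=p(i\mu)$, whose argument is in $(\pi/2,2\pi/3)$. For statement 3, continuity gives $2\tau H<T$ near $i\mathbb R\cup\{\infty\}$, and
$$\operatorname{Re}(Tp-2\tau\Psi)=\big(T-2\tau H(p)\big)\operatorname{Re}p.\qquad ∎$$

## 3 Preliminaries on the uncontrolled equation

Let $y$ be the function $y_\varepsilon$ for $\varepsilon=1$. Then $y_\varepsilon(t,\lambda)=\varepsilon y(t/\varepsilon,\mu)$, with $\mu=\varepsilon\lambda$.

For $\mu>0$ the function $s^2+\mu^2k(s)$ has $N+2$ zeros. Two of them are the nonreal numbers $p(\pm i\mu)$. A change of sign gives one more, $s_j(\mu)$, in each interval $(-r_j,-\alpha_j)$. So all the zeros are simple, and
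$$
y(t,\mu)=2\operatorname{Re}\big(B_0e^{p(i\mu)t}\big)+\sum_{j=1}^NB_je^{s_jt}. \tag{3.1}
$$
Here $B_0$ is the value of $1/(2k\sigma\sigma')$ at $p(i\mu)$, so $|B_0|\asymp1/\mu$. For $j\ge1$ we have $B_j=1/(2s_j+\mu^2k'(s_j))$. This is positive, because the sign changes from minus to plus at $s_j$.

The equation $k(s_j)=-s_j^2/\mu^2$ gives the behavior at the two ends.

- As $\mu\to0$, we have $s_j+r_j\asymp\mu^2$ and $B_j\asymp\mu^2$.
- As $\mu\to\infty$, we have $s_j\to-\alpha_j$ and $B_j\asymp\mu^{-2}$.

In particular $\mu B_j$, $B_j$ and $B_j/\mu$ are bounded.

**Lemma 7.** *Let $T>0$.*

1. *If $f=0$, then*
$$
|w_n(T)|+\frac{|w_n'(T)|}{\lambda_n}\le C\big(e^{T\operatorname{Re}p_\varepsilon(i\lambda_n)}+e^{-\alpha T/\varepsilon}\big)\Big(|w_{0,n}|+\frac{|w_{1,n}|}{\lambda_n}\Big).
$$
2. *For fixed $\lambda>0$, $(y_\varepsilon',y_\varepsilon'')(T,\lambda)\to(\cos c\lambda T,\,-c\lambda\sin c\lambda T)$ as $\varepsilon\to0$.*
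3. *If $b>\alpha$ and $\varepsilon^{-3/2}\le\lambda\le\varepsilon^{-3}$, then $\varepsilon\log|y_\varepsilon'(T,\lambda)|\to-\alpha T$ as $\varepsilon\to0$.*

**Proof.** For $l=0,1,2$ we have $\lambda^{1-l}y_\varepsilon^{(l)}(T,\lambda)=\mu^{1-l}y^{(l)}(T/\varepsilon,\mu)$. Statement 1 now follows from (1.3), (3.1) and $|p(i\mu)|\asymp\mu$.

Statement 2 follows from $p(i\mu)=ic\mu+O(\mu^2)$ and $2ic\mu B_0\to1$ as $\mu\to0$.

In statement 3, $\mu\to\infty$ and $\mu\le\varepsilon^{-2}$. The terms $B_js_je^{s_jt}$ of $y'$ all have the same sign, $s_1\to-\alpha$ and $B_1\ge\delta\varepsilon^4$. The oscillating term is exponentially smaller, since $\operatorname{Re}p(i\mu)\to-b<-\alpha$. ∎

## 4 Moment problem and uniform controllability

In this section we fix $\tau>0$ and $T>2\tau\theta$. We turn an elastic control on $(-\tau,\tau)$ into a viscoelastic control on $(0,T)$, with bounds independent of $\varepsilon$.

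### 4.1 The multipliers

**Lemma 8.** *For small $\varepsilon$ and $j=0,1$ there are even entire functions $\Phi_1^j,\Phi_2^j$ such that $X^j(\zeta)=\Phi_2^j(\zeta)-P_\varepsilon(-\zeta)\Phi_1^j(\zeta)$ satisfies*
$$
|X^j(\zeta)|\le C(1+|\zeta|)^j\,e^{T(\operatorname{Re}P_\varepsilon(\zeta))^+-\tau|\operatorname{Re}\zeta|},\qquad\zeta\in\mathbb C, \tag{4.1}
$$
$$
X^j(\zeta)=e^{I(\varepsilon\zeta)+2\tau\Psi_\varepsilon(\zeta)-\tau\zeta}\big(\zeta^j+O(e^{-\delta/\varepsilon})\big),\qquad\zeta\in i\mathbb R. \tag{4.2}
$$
*Here $I$ is a bounded function independent of $\varepsilon$, and the remainder is uniform in $\zeta$.*

**Proof.** We work with the unscaled functions and rescale at the end.

*Step 1: reduction to a scalar equation.* Let $\beta(\zeta)=-\bar\partial[P(-\zeta)]/\Delta(\zeta)$. This function is smooth, with support in $-K\subset D$. Suppose that $X$ is continuous and satisfies, as a distribution,
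$$
\bar\partial X(\zeta)=\beta(\zeta)\big(X(\zeta)-X(-\zeta)\big). \tag{4.3}
$$
Define the even functions
$$
\Phi_1=\frac{X(\zeta)-X(-\zeta)}{\Delta(\zeta)},\qquad \Phi_2=\frac{P(\zeta)X(\zeta)-P(-\zeta)X(-\zeta)}{\Delta(\zeta)}.
$$
Then $X=\Phi_2-P(-\zeta)\Phi_1$, and for $\zeta\neq0$ Eq. (4.3) says that $\bar\partial\Phi_2=P(-\zeta)\bar\partial\Phi_1$. By evenness we also have $\bar\partial\Phi_2=P(\zeta)\bar\partial\Phi_1$. Since $\Delta\ne0$, both functions are holomorphic for $\zeta\ne0$.

Near $0$ the numerators are holomorphic and odd, and $\Delta$ has a simple zero. So $\Phi_1$ and $\Phi_2$ are entire.

We use the Cauchy transform $\mathcal T\varphi=\varphi*\frac1{\pi\zeta}$, which satisfies $\bar\partial\mathcal T\varphi=\varphi$. For bounded $\varphi$ supported in a fixed compact set, $\mathcal T\varphi$ is continuous and $\sup|\mathcal T\varphi|\le C\sup|\varphi|$.

Let $I=\mathcal T\beta$, which is smooth and bounded, and write $X=e^{I-\tau\zeta/\varepsilon}Y$. Then (4.3) becomes
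$$
\bar\partial Y(\zeta)=-\beta_1(\zeta)e^{2\tau\zeta/\varepsilon}Y(-\zeta),\qquad \beta_1(\zeta)=\beta(\zeta)e^{I(-\zeta)-I(\zeta)}. \tag{4.4}
$$

*Step 2: solution of (4.4).* Take $V$ from Lemma 6, and two smooth cutoffs with values in $[0,1]$:

- $\chi_1=1$ near $\overline D\cup\{\infty\}$, with support in $D\cup V$;
- $\chi_2=1$ near $\overline E\cup\{\infty\}$, with support in $E\cup V$.

Put $Z_1=e^{Tp/\varepsilon}$ and $Z_2=e^{2\tau\Psi/\varepsilon}$. Lemma 6 gives
$$
\chi_1|Z_1|\le|Z_2|\ \text{ on }\overline E,\qquad \chi_2|Z_2|\le|Z_1|\ \text{ on }\overline D. \tag{4.5}
$$
We look for a solution of the form
$$Y=\chi_1Z_1u+\chi_2Z_2(\zeta^j+v),$$
where $u$ and $v$ are bounded continuous solutions of
$$
\begin{aligned}
u&=-\mathcal T\Big[(\bar\partial\chi_2)\frac{Z_2}{Z_1}(\zeta^j+v)+\frac{\beta_1e^{2\tau\zeta/\varepsilon}}{Z_1}\,Y(-\zeta)\Big],\\
v&=-\mathcal T\Big[(\bar\partial\chi_1)\frac{Z_1}{Z_2}\,u\Big].
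\end{aligned}\tag{4.6}
$$
Then $\bar\partial u$ is supported in $D$, where $\chi_1=1$, and $\bar\partial v$ is supported in $E$, where $\chi_2=1$. So the terms containing $\bar\partial\chi_1$ and $\bar\partial\chi_2$ cancel in $\bar\partial Y$, and (4.4) holds.

Every coefficient in (4.6) is supported in a fixed compact set and is $O(e^{-\delta/\varepsilon})$. For the terms with $\bar\partial\chi_1$ and $\bar\partial\chi_2$ this follows from Lemma 6, since their supports are compact in $V\cap E$ and in $V\cap D$ respectively.

For the remaining term, let $\zeta\in\operatorname{supp}\beta_1$. Then $\operatorname{Re}p(\zeta)\ge\delta$ and $-\zeta\in E$. By (4.5),
$$|Y(-\zeta)|\le|Z_2(-\zeta)|\,\big(\sup|u|+|\zeta|^j+\sup|v|\big),$$
and $|e^{2\tau\zeta/\varepsilon}Z_2(-\zeta)|\le1$ by (2.3). The factor $1/Z_1(\zeta)$ gives the required smallness.

For small $\varepsilon$, the contraction principle therefore gives a solution with $\sup|u|+\sup|v|\le Ce^{-\delta/\varepsilon}$.

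*Step 3: rescaling.* Put $\Phi_1^j(\zeta)=\varepsilon^{1-j}\Phi_1(\varepsilon\zeta)$ and $\Phi_2^j(\zeta)=\varepsilon^{-j}\Phi_2(\varepsilon\zeta)$. Then $X^j(\zeta)=\varepsilon^{-j}X(\varepsilon\zeta)$. The functions $\varepsilon^{-j}u$ and $\varepsilon^{-j}v$ are still exponentially small.

Since $i\mathbb R\subset\overline E$, (4.5) gives (4.2). It also gives (4.1) on $\overline D_\varepsilon$. On $\overline E_\varepsilon$ it gives the same bound with exponent $2\tau\operatorname{Re}\Psi_\varepsilon-\tau\operatorname{Re}\zeta$. This is at most $-\tau|\operatorname{Re}\zeta|$, because $\operatorname{Re}\Psi_\varepsilon\le\min\{0,\operatorname{Re}\zeta\}$. ∎

### 4.2 Construction of the control

Given $g\in L^2(-\tau,\tau;L^2(\Gamma))$, we write $\check g(\zeta)=g_0(\zeta)+\zeta g_1(\zeta)$, with $g_0$ and $g_1$ even and entire.

**Lemma 9.** *For small $\varepsilon$ there is $f\in L^2(0,T;L^2(\Gamma))$, with $\|f\|\le C\|g\|$, whose moment functions agree at every point $i\lambda$, $\lambda>0$, with*
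$$
F_1=g_0\Phi_1^0+g_1\Phi_1^1,\qquad F_2=g_0\Phi_2^0+g_1\Phi_2^1.
$$

**Proof.** The map $g\mapsto f$ will be linear. By density we may assume that $g$ is smooth with compact support in $(-\tau,\tau)$. Put
$$\Xi=F_2-P_\varepsilon(-\zeta)F_1=g_0X^0+g_1X^1,\qquad\text{so that}\qquad \Delta_\varepsilon(\zeta)F_1(\zeta)=\Xi(\zeta)-\Xi(-\zeta).$$
By (4.1), the function $e^{-T(\operatorname{Re}P_\varepsilon)^+}\Xi$ decays faster than any power of $|\zeta|$.

For $\operatorname{Re}s\ge0$ and real $t$ we define
$$
F(s)=2\sigma_\varepsilon(s)\sigma_\varepsilon'(s)F_1(\sigma_\varepsilon(s)),\qquad \tilde f(t)=\frac1{2\pi}\int_{\mathbb R}F(i\omega)e^{-i\omega t}d\omega.
$$
Lemmas 4 and 5 give
$$\|F(s)\|\le C\|\Xi(\sigma_\varepsilon(s))\|+C\|\Xi(-\sigma_\varepsilon(s))\|.$$
So $e^{-Ts}F(s)$ decays rapidly in the right half plane, and $\tilde f(t)=0$ for $t>T$. The control is $f(t)=\tilde f(T-t)$, for $0<t<T$.

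*The norm of $f$.* On $\pm\mathcal C_\varepsilon$ we have $\operatorname{Re}P_\varepsilon\le0$. There (4.1) gives $\|\Xi(\zeta)\|\le C\|g\|$ if $|\zeta|\le1$, and
$$
\|\Xi(\zeta)\|\le Ce^{-\tau|\operatorname{Re}\zeta|}\big(\|\check g(\zeta)\|+\|\check g(-\zeta)\|\big)\qquad\text{if }|\zeta|\ge1.
$$
The functions $e^{-\tau\zeta}\check g(\pm\zeta)$ belong to the Hardy space $H^2$ of the right half plane, with norm at most $C\|g\|$.

Consider the image of $d\omega$ under $\omega\mapsto\sigma_\varepsilon(i\omega)$. It gives mass at most $Cr$ to every disc of radius $r$, because $P_\varepsilon$ has the same Lipschitz constant as $P$. By Carleson's theorem [4, Ch. II], $H^2$ embeds in $L^2$ of such a measure, with a norm depending only on $C$. We apply this to each coordinate in $L^2(\Gamma)$. Plancherel's identity then gives $\|f\|\le C\|g\|$.

*The moments of $f$.* The functions $F_1$ and $F_2$ decay rapidly in the region $\overline E_\varepsilon\cap(-\overline E_\varepsilon)$ between the curves $-\mathcal C_\varepsilon$ and $\mathcal C_\varepsilon$. The point $i\lambda$ is interior to this region. Orient $\mathcal C_\varepsilon$ upwards. Cauchy's formula and evenness give
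$$
F_l(i\lambda)=\frac1{2\pi i}\int_{\mathcal C_\varepsilon}F_l(\zeta)\frac{2\zeta\,d\zeta}{\zeta^2+\lambda^2},\qquad l=1,2. \tag{4.7}
$$
By Section 3 the poles of $\hat h(\cdot,i\lambda)$ are in the left half plane, so $h(t,i\lambda)$ and $h'(t,i\lambda)$ decay exponentially. Since $\tilde f=0$ for $t>T$,
$$
\Lambda_l(i\lambda)=\int_0^\infty\tilde f(t)\,h^{(l-1)}(t,i\lambda)\,dt
=\frac1{2\pi}\int_{\mathbb R}\frac{(i\omega)^{l-1}F(i\omega)}{\sigma_\varepsilon(i\omega)^2+\lambda^2}\,d\omega
=\frac1{2\pi i}\int_{\mathcal C_\varepsilon}p_\varepsilon(\zeta)^{l-1}F_1(\zeta)\frac{2\zeta\,d\zeta}{\zeta^2+\lambda^2}.
$$
For $l=1$ this is (4.7).

For $l=2$ we write $p_\varepsilon(\zeta)F_1(\zeta)=F_2(\zeta)-\Xi(-\zeta)$. The function $\Xi(-\zeta)$ is holomorphic and rapidly decreasing on $\overline D_\varepsilon$, and this set does not contain $\pm i\lambda$. So its contribution is zero, and (4.7) applies again. ∎

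**Theorem 10.** *Under the assumptions of Theorem 1, let $2\tau>T_0$ and $T>2\tau\theta$. For small $\varepsilon$, every target $(\xi,\eta)$ is reached from rest at time $T$ by a control such that*
$$
\|f\|^2\le C\sum_ne^{-4\tau\operatorname{Re}\Psi_\varepsilon(i\lambda_n)}\big(\xi_n^2+\eta_n^2/\lambda_n^2\big). \tag{4.8}
$$

**Proof.** We use the control of Lemma 9. By (1.3), and since $\Delta_\varepsilon(i\lambda_n)\ne0$, it hits the target if and only if
$$
\langle g_0X^0+g_1X^1,\gamma_a\phi_n\rangle=-\eta_n+p_\varepsilon(-\zeta)\xi_n\qquad\text{at }\zeta=\pm i\lambda_n,\ \text{for every }n.
$$
Let $z_n^\pm=\langle\check g(\pm i\lambda_n),\gamma_a\phi_n\rangle$. At both points we have
$$\langle g_0,\gamma_a\phi_n\rangle=\frac{z_n^++z_n^-}2,\qquad\langle g_1,\gamma_a\phi_n\rangle=\frac{z_n^+-z_n^-}{2i\lambda_n}.$$
We divide each equation by the exponential factor in (4.2). We obtain a linear system for $(z_n^+,z_n^-)$, whose matrix differs from the identity by $O(e^{-\delta/\varepsilon})$, uniformly in $n$. Its solution satisfies
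$$|z_n^\pm|\le Ce^{-2\tau\operatorname{Re}\Psi_\varepsilon(i\lambda_n)}\big(\lambda_n|\xi_n|+|\eta_n|\big).$$
For fixed $\varepsilon$ the exponential is bounded, by (2.3). So (1.4) provides $g$, and (4.8) follows. ∎

**Proof of the upper bounds in Theorems 1 and 2.** For Theorem 2 we choose $T_0<2\tau<T/\theta$. The sum in (4.8) is finite, and $\operatorname{Re}\Psi_\varepsilon(i\lambda_n)\to0$ for each $n$, because $\Psi'(0)$ is real.

For Theorem 1 we choose $T_0<2\tau<T/\Theta$. Statement 2 of Lemma 6 and (2.3) give, for every $\lambda>0$,
$$
T\operatorname{Re}p_\varepsilon(i\lambda)\le2\tau\operatorname{Re}\Psi_\varepsilon(i\lambda),\qquad -\frac{\alpha T}\varepsilon\le-\frac{2\tau b}\varepsilon\le2\tau\operatorname{Re}\Psi_\varepsilon(i\lambda).
$$
We apply Theorem 10 to the opposite of the uncontrolled state at time $T$. By statement 1 of Lemma 7, its decay compensates the weights in (4.8). Hence $\|f\|\le C\|(w_0,w_1)\|$. ∎

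## 5 Lower bound for the uniform control time

Now $T>0$ is arbitrary. Let $f$ be any control, with moment functions $\Lambda_1,\Lambda_2$, and put
$$\Xi(\zeta)=\Lambda_2(\zeta)-P_\varepsilon(-\zeta)\Lambda_1(\zeta).$$
This function is holomorphic outside $-K_\varepsilon$.

**Lemma 11.** *For every $\zeta$ we have $\|\Xi(\zeta)\|\le C\|f\|\,e^{T(\operatorname{Re}P_\varepsilon(\zeta))^+}$.*

**Proof.** The Laplace transform of $h'-P_\varepsilon(-\zeta)h$ is the rational function
$$
\frac{s-P_\varepsilon(-\zeta)}{(\sigma_\varepsilon(s)+\zeta)(\sigma_\varepsilon(s)-\zeta)}.
$$
For $\operatorname{Re}s\ge0$, Lemma 5 gives $|s-P_\varepsilon(\pm\zeta)|\le C|\sigma_\varepsilon(s)\mp\zeta|$. So this function is bounded there by $C/|s-P_\varepsilon(\zeta)|$. Plancherel's identity on the line $\operatorname{Re}s=1+(\operatorname{Re}P_\varepsilon(\zeta))^+$ gives
$$\|h'-P_\varepsilon(-\zeta)h\|_{L^2(0,T)}\le Ce^{T(\operatorname{Re}P_\varepsilon(\zeta))^+}.$$
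The Cauchy–Schwarz inequality completes the proof. ∎

We pair $\Xi$ with an elastic wave which starts far from $\Gamma$. Fix $0<2\rho<T_*$, and let $\psi$ be a real smooth function with compact support in the nonempty open set
$$O_\rho=\{x\in\Omega:\operatorname{dist}(x,\Gamma)>\rho\}.$$
The function $R(\zeta)=\gamma_a(\zeta^2-A)^{-1}\psi$ is even and meromorphic, with values in $L^2(\Gamma)$. Its polar part at $\pm i\lambda$ is $(\zeta^2+\lambda^2)^{-1}\sum_{\lambda_n=\lambda}\psi_n\gamma_a\phi_n$.

For $\operatorname{Re}\zeta>0$, $R$ is the Laplace transform of $\gamma_au$, where $u(t)=\sum\psi_n\phi_n\lambda_n^{-1}\sin\lambda_nt$. We have $\|u(t)\|_{H^2(\Omega)}\le C\|\psi\|_{H^1}$ for all $t$. By finite speed of propagation, $\gamma_au(t)=0$ for $0\le t\le\rho$. Hence
$$
\|R(\zeta)\|\le C\|\psi\|_{H^1}\,\frac{e^{-\rho|\operatorname{Re}\zeta|}}{|\operatorname{Re}\zeta|}. \tag{5.1}
$$

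We define a continuous function $U$ by
$$U=2\rho\operatorname{Re}\Psi\ \text{ on }\overline E,\qquad U=T\operatorname{Re}p\ \text{ on }D.$$
We also fix $r_0>0$ such that the disc $|\zeta|\le2r_0$ does not meet $K$.

**Lemma 12.** *Suppose that $f$ steers (1.1) from rest to a modal state $(\xi,\eta)$ at time $T$. Let the frequencies of this state belong to a set $\mathcal L\subset\{\lambda_n\}$ with $l$ elements, all at most $\lambda_*$, where $\lambda_*\ge1$. Then*
$$
W(\zeta)=e^{\rho\zeta}\,\langle\Xi(\zeta),R(\zeta)\rangle\prod_{\lambda\in\mathcal L}(\zeta^2+\lambda^2)
$$
*is holomorphic outside $-K_\varepsilon$. For $\lambda\in\mathcal L$,*
$$
|W(i\lambda)|=\Big|\sum_{\lambda_n=\lambda}\psi_n\big(\eta_n-p_\varepsilon(-i\lambda)\xi_n\big)\Big|\prod_{\lambda'\in\mathcal L\setminus\{\lambda\}}|\lambda'^2-\lambda^2|. \tag{5.2}
$$
*If $\varepsilon$ is small, and $\zeta\in\overline E_\varepsilon$ or $|\zeta|\le r_0/\varepsilon$, then*
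$$
|W(\zeta)|\le C\|f\|\,\|\psi\|_{H^1}\lambda_*^{2l}(1+|\zeta|)^{2l}\,e^{U(\varepsilon\zeta)/\varepsilon}. \tag{5.3}
$$
*The constant $C$ does not depend on $f$ or $\psi$, and it depends on $\mathcal L$ only through $l$.*

**Proof.** By (1.3),
$$\langle\Xi(\pm i\lambda_n),\gamma_a\phi_n\rangle=-\eta_n+p_\varepsilon(\mp i\lambda_n)\xi_n.$$
This vanishes if $\lambda_n\notin\mathcal L$, so the corresponding poles of $R$ disappear in $W$. The product removes the other poles, and (5.2) follows.

Let $Q=\|f\|\|\psi\|_{H^1}\lambda_*^{2l}$. We claim that, at distance greater than $1$ from $-K_\varepsilon$,
$$
|W(\zeta)|\le CQ(1+|\zeta|)^{2l}\exp\big(T(\operatorname{Re}P_\varepsilon(\zeta))^++2\rho\min\{\operatorname{Re}\zeta,0\}\big). \tag{5.4}
$$
Lemma 11 and (5.1) give this bound with an extra factor $1/|\operatorname{Re}\zeta|$. We remove that factor by averaging the subharmonic function $\log|W|$ over unit discs. Indeed, the exponent is uniformly Lipschitz, and the averages of $-\log|\operatorname{Re}\zeta|$ are bounded above.

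For small $\varepsilon$, (5.4) applies at all the points in the statement. At those which lie in $\overline D_\varepsilon$, and in particular on $\mathcal C_\varepsilon$, it is (5.3).

On $\overline E_\varepsilon$ we have $|1-\Psi_\varepsilon(\zeta)|\asymp1+|\zeta|$. By (5.4) and (2.3), the holomorphic function
$$We^{-2\rho\Psi_\varepsilon}(1-\Psi_\varepsilon)^{-2l}$$
is bounded there by $CQe^{2\rho b/\varepsilon}$. On the boundary $\mathcal C_\varepsilon$ it is bounded by $CQ$. The maximum principle for bounded functions gives the bound $CQ$ in all of $E_\varepsilon$, which is (5.3). ∎

**Proof of the lower bound in Theorem 2.** Choose $\rho$ with $T/\theta<2\rho<T_*$. Choose a frequency $\lambda$ at which the target has a nonzero component. Eigenfunctions do not vanish identically on $O_\rho$. So we can fix $\psi$ such that the real numbers $\sum_{\lambda_n=\lambda}\psi_n\xi_n$ and $\sum_{\lambda_n=\lambda}\psi_n\eta_n$ are not both zero. Since $p_\varepsilon(-i\lambda)\to-ic\lambda$, formula (5.2) shows that $|W(i\lambda)|$ stays away from $0$.

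Near the origin,
$$U(\zeta)=cT(\operatorname{Re}\zeta)^+-2\rho c\theta(-\operatorname{Re}\zeta)^++O(|\zeta|^2).$$
So the mean of $U$ on the circle $|\zeta|=r$ is
$$
\frac{cr}\pi(T-2\rho\theta)+O(r^2).
$$
Fix $r<r_0$ so small that this mean is negative. For small $\varepsilon$, the mean on the circle $|\zeta-i\varepsilon\lambda|=r$ is then at most $-\delta$.

We average $\log|W|$ over the circle $|\zeta-i\lambda|=r/\varepsilon$ and use (5.3):
$$
-C\le\log|W(i\lambda)|\le\log\|f\|+C\log(1/\varepsilon)-\delta/\varepsilon.
$$
This proves the claim. ∎

**Proof of the lower bound in Theorem 1.** A control which steers $(\phi_n,0)$ to zero also steers the state of rest to
$$
-\big(y_\varepsilon'(T,\lambda_n)\phi_n,\ y_\varepsilon''(T,\lambda_n)\phi_n\big). \tag{5.5}
$$

*The case $T<\theta T_*$.* Take $n=1$. By statement 2 of Lemma 7, the states (5.5) converge to a nonzero real modal state. So the previous proof applies unchanged.

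*The case $\theta T_*\le T<\Theta T_*$.* Here $\Theta=b/\alpha>\theta\ge1$. Choose $\rho$ with $\alpha T/b<2\rho<T_*$. Let $\psi=\chi(x)\cos(x_1/\varepsilon^2)$, where $\chi\in C_c^\infty(O_\rho)$ is real, fixed and nonzero. Then
$$\|\psi\|_{L^2}\asymp1,\qquad\|\psi\|_{H^1}\le C\varepsilon^{-2},\qquad\|\psi\|_{H^{-1}}\le C\varepsilon^2.$$
So the frequencies outside $[\varepsilon^{-3/2},\varepsilon^{-3}]$ contribute $O(\varepsilon)$ to $\sum\psi_n^2$. There are $O(\varepsilon^{-3d})$ indices with $\lambda_n$ in this interval. Hence one of them satisfies $|\psi_n|\ge\delta\varepsilon^{3d/2}$.

We use this index in (5.5), and we apply Lemma 12 with $\mathcal L=\{\lambda_n\}$. Taking the imaginary part of the sum in (5.2), and using (5.3), we get
$$
|\psi_n|\,|\operatorname{Im}p_\varepsilon(i\lambda_n)|\,|y_\varepsilon'(T,\lambda_n)|\le|W(i\lambda_n)|\le C\varepsilon^{-14}\|f\|\,e^{2\rho\operatorname{Re}\Psi(i\varepsilon\lambda_n)/\varepsilon}.
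$$
Since $\varepsilon\lambda_n\to\infty$, we have $|\operatorname{Im}p_\varepsilon(i\lambda_n)|\asymp\lambda_n$, and $\operatorname{Re}\Psi(i\varepsilon\lambda_n)\to-b$ by (2.3). Statement 3 of Lemma 7 now gives
$$\liminf_{\varepsilon\to0}\ \varepsilon\log J_\varepsilon(T)\ge2\rho b-\alpha T>0.\qquad ∎$$

## 6 Appendix: proofs

### 6.1 The proof of Lemma 4

For $s\in\overline\Sigma$ and $r>0$ we have
$$|s+r|^2\ge|s|^2-|s|r+r^2\ge\max\{|s|r,\ 3r^2/4\}.$$
Since $k=1-\sum m_jr_j/(s+r_j)$ and $m\le1/2$, it follows that
$$|1-k(s)|\le1/\sqrt3,\qquad|sk'(s)|\le1/2.$$
On the strip $|\operatorname{Im}z|\le2\pi/3$ we write $\sigma(e^z)=e^{\kappa(z)}$, with $\kappa(z)=z-\frac12\log k(e^z)$. Then $\kappa(z)-z$ is bounded, and
$$
|\kappa'-1|\le\frac1{4(1-1/\sqrt3)}<0.6,\qquad|\operatorname{Im}(\kappa(z)-z)|\le\frac12\arcsin\frac1{\sqrt3}<0.31.
$$
The strip is convex, so $\kappa$ is injective. As $|\operatorname{Im}\kappa|<\pi$, the map $\sigma$ is injective on $\Sigma$. Also $|\sigma'|=|\kappa'|/\sqrt{|k|}\asymp1$.

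The argument principle on long rectangles shows that $\kappa$ takes every value whose imaginary part has modulus less than $2\pi/3-0.31$. This number exceeds $1.78$, which proves statement 1.

The modulus $|\sigma(i\omega)|$ increases because $\operatorname{Re}\kappa'>0$. The numbers $r/(r+i\omega)$ lie on the circle $|z-1/2|=1/2$, so $|k(i\omega)-(1-m/2)|\le m/2$. Hence $|\arg k(i\omega)|\le\arcsin(1/3)<0.34$. Together with (2.2), this proves statement 2.

By (2.2), statement 3 follows if $\operatorname{Im}\sigma^2<0$, that is, if $\operatorname{Im}(k/s^2)>0$. Write $s=-u+iv$, with $v>0$ and $u\ge|s|/2$. Then
$$
\frac{|s|^2}v\operatorname{Im}\frac{k(s)}{s^2}=\frac{2c^2u}{|s|^2}-\sum_jm_j\frac{r_j-2u}{|s+r_j|^2}.
$$
If $t=r_j-2u$ is positive, then $|s+r_j|^2=|s|^2+r_jt\ge2|s|t$. So the right hand side is at least $(c^2-m/2)/|s|>0$. ∎

### 6.2 The proof of Theorem 3

*The lower bound.* Let $F$ be holomorphic on the closed right half plane, including $\infty$, real on the real axis, and zero at $0$. Poisson's formula and an integration by parts give
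$$
F'(0)=\frac2\pi\int_0^\infty\frac{\operatorname{Re}F(i\omega)}{\omega^2}\,d\omega=\frac2\pi\int_0^\infty\frac{d\operatorname{Re}F(i\omega)}{\omega}.
$$
Write $G(i\omega)=i\varphi(\omega)$. The function $\varphi$ is an increasing bijection of $(0,\infty)$, and $\varphi(\omega)\le\theta\omega$ by Lemma 6. We apply the formula to $\sigma(s)-s$ and to $\Psi^{-1}(-s)+s$:
$$
\frac1c-1=\frac2\pi\int_0^\infty\frac{dx(\omega)}\omega,\qquad 1-\frac1{c\theta}=\frac2\pi\int_0^\infty\frac{dx(\omega)}{\varphi(\omega)}.
$$
Since $x$ is increasing, the second quantity is at least $1/\theta$ times the first. This is the inequality $\theta\ge2/c-1$.

*The upper bound.* We use the length–area method of Ahlfors [1]. By Lemma 4, the circle $|\zeta|=t$ consists of an arc in $D$, of angle $\vartheta(t)$, and an arc in $E$, of angle $2\pi-\vartheta(t)$. Along these arcs the imaginary parts of $\log p$ and of $\log(-\Psi)$, respectively, change by $\pi$.

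Consider the parts of $D$ and $E$ in the annulus $r<|\zeta|<1/r$. As $r\to0$, their images under these two maps have areas
$$\pi\big(2\log\tfrac1r-\log c\big)+o(1)\qquad\text{and}\qquad\pi\big(2\log\tfrac1r-\log(c\theta)\big)+o(1).$$
We apply the Cauchy–Schwarz inequality on each arc and integrate in $t$:
$$
\pi^2\int_r^{1/r}\Big(\frac1{\vartheta(t)}+\frac1{2\pi-\vartheta(t)}\Big)\frac{dt}t\le4\pi\log\frac1r-\pi\log(c^2\theta)+o(1).
$$
The bracket is at least $2/\pi$, so the left hand side is at least $4\pi\log(1/r)$. Hence $c^2\theta\le1$. ∎

## References

[1] L. V. Ahlfors, *Conformal Invariants*, McGraw-Hill, 1973.

[2] I. F. Bugariu, S. Micu, A singular controllability problem with vanishing viscosity, *ESAIM Control Optim. Calc. Var.* 20 (2014), 116–140.

[3] J.-M. Coron, S. Guerrero, Singular optimal control: a linear 1-D parabolic-hyperbolic example, *Asymptot. Anal.* 44 (2005), 237–257.

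[4] J. B. Garnett, *Bounded Analytic Functions*, Academic Press, 1981.

[5] L. Hörmander, *The Analysis of Linear Partial Differential Operators III*, Springer, 1985.

[6] K. Koike, V. Laheurte, Uniform null-controllability times for the Coron–Guerrero problems are $2$ and $2+2\sqrt2$, arXiv:2609.35355.

[7] J.-L. Lions, *Contrôlabilité exacte, perturbations et stabilisation de systèmes distribués*, Tome 1, Masson, 1988.

[8] P. Lissy, Explicit lower bounds for the cost of fast controls for some 1-D parabolic or dispersive equations, and a new lower bound concerning the uniform controllability of the 1-D transport-diffusion equation, *J. Differential Equations* 259 (2015).

[9] A. López, X. Zhang, E. Zuazua, Null controllability of the heat equation as singular limit of the exact controllability of dissipative wave equations, *J. Math. Pures Appl.* 79 (2000).

[10] K. T.-R. McLaughlin, P. D. Miller, The $\bar\partial$ steepest descent method and the asymptotic behavior of polynomials orthogonal on the unit circle with fixed and exponentially varying nonanalytic weights, *Int. Math. Res. Pap.* (2006).

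[11] L. Pandolfi, Sharp control time for viscoelastic bodies, *J. Integral Equations Appl.* 27 (2015), 103–136; arXiv:1305.1477.

[12] L. Pandolfi, Cosine operator and controllability of the wave equation with memory revisited, arXiv:1407.3706.

[13] D. L. Russell, A unified boundary controllability theory for hyperbolic and parabolic partial differential equations, *Stud. Appl. Math.* 52 (1973).

[14] M. Seredyńska, A. Hanyga, Relaxation, dispersion, attenuation, and finite propagation speed in viscoelastic media, *J. Math. Phys.* 51 (2010).
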